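\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\allowdisplaybreaks
\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\C}{\mathbb{C}}
\newcommand{\e}{\mathrm{e}}
\newcommand{\dx}{\mathrm{d}}
\newcommand{\re}{\operatorname{Re}}
\newcommand{\im}{\operatorname{Im}}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}

\title{Exact Recovery from Wigner D-Moments\\ with Super-Resolution Factor $11.5$}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We prove that a complex combination of Dirac measures on $SO(3)$ is recovered by \emph{total variation} minimization from its \emph{Wigner D-moments} of degree at most $N$, whenever its support is separated by $\frac{11.5}{N+1}$. This holds for every $N\geq1$. Filbir and Schr\"oder had obtained $\frac{36}{N+1}$ for real coefficients and $N\geq20$. We also show that the statement becomes false for every factor below $2\pi\sqrt{5/3}=8.11\ldots$, so that our factor is less than $1.42$ times the optimal one. The \emph{dual certificate} is a sum of Kaiser--Bessel kernels whose centres are found by a fixed point argument, and it is bounded by means of \emph{sphere packing} inequalities.
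\end{abstract}

\noindent\textbf{\textit{Keywords:}} Super-resolution, Rotation group, Wigner D-functions, TV-minimization

\section{Introduction}
Orientation data, as they occur in texture analysis or in the kinematics of rigid bodies, are described by measures on the rotation group, see \cite{Bunge}, \cite{CK}. Often only the moments of such a measure with respect to the \emph{Wigner D-functions} of degree at most $N$ are available. We ask how close the atoms of a discrete measure may be, if the measure is to be recovered from these data by minimizing the total variation.

For Fourier coefficients on the circle $\R/\Z$, Cand\`es and Fernandez-Granda \cite{CFG} proved recovery at separation $2/N$ for large $N$ by constructing a \emph{dual certificate}, see also \cite{dCG}. The factor was lowered to $1.26$ in \cite{FG}, and obstructions were given in \cite{DD}. The method was carried over to the two-dimensional sphere in \cite{BDF} and \cite{FSV}.

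The closest earlier work is that of Filbir and Schr\"oder \cite{FS}, see also the thesis \cite{Sch}. They proved recovery on $SO(3)$ for real coefficients, $N\geq20$ and separation $\nu/(N+1)$ with the \emph{super-resolution factor} $\nu=36$, which they expected not to be optimal. We know of no smaller published factor for $SO(3)$.

In this work we obtain $\nu=11.5$, for complex coefficients and all degrees, and we show that no factor below $8.11$ is possible. From \cite{CFG} and \cite{FS} we keep the use of a certificate that is assembled from localized kernels and estimated separately near the support and away from it. The gain has three sources. First, we add no derivative kernels, but move the centres of the kernels slightly. In this way third derivatives and the inversion of a block matrix are avoided. Second, the kernel is the Fourier transform of a generalized Kaiser--Bessel window \cite{Lewitt}, tuned so that it splits into a positive main lobe and a very small tail. Third, instead of counting points in rings we use weighted forms of the classical cap argument for the kissing number, see \cite{PZ}, and Blichfeldt's inequality \cite{Bl}. The lower bound adapts the interlaced lattices that Chen and Moitra \cite{CM} used in the plane.

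Section \ref{sec:rec} fixes the notation and states the results. Section \ref{sec:ker} introduces the kernel and bounds its sums over separated sets. The certificate is built in Section \ref{sec:cert}, and the lower bound is proved in Section \ref{sec:low}. After the conclusion in Section \ref{sec:con}, Appendix \ref{app} supplies the required facts on Bessel functions.

\section{Rotation Group and Exact Recovery}\label{sec:rec}

\subsection{Analysis on SO(3)}
The distance $d(x,y)$ of $x,y\in SO(3)$ is the rotation angle of $y^{-1}x$. For $\xi\in\R^3$ let $[\xi]$ be the matrix of $v\mapsto\xi\times v$, so that $\e^{[\xi]}$ is the rotation about $\xi$ by the angle $|\xi|$. We write
\[
\Pi_N=\operatorname{span}\{D^l_{k,m}: -l\leq k,m\leq l,\ l\leq N\}.
\]
This space is invariant under translations and complex conjugation. For $q\in\Pi_N$ and $|\xi|=1$, the function $t\mapsto q(x\e^{t[\xi]})$ is a trigonometric polynomial of degree at most $N$.

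Let $S_L\subset\R^4$ be the sphere of radius $L$ about the origin, with geodesic distance $d_L$. The representation of rotations by unit quaternions gives a two-fold covering $\varpi:S_L\to SO(3)$ with $\varpi(-x)=\varpi(x)$ and
\begin{equation}\label{cover}
\tfrac L2\,d(\varpi(x),\varpi(y))=\min\{d_L(x,y),d_L(x,-y)\}.
\end{equation}
Under $\varpi$, the space $\Pi_N$ corresponds to the restrictions to $S_L$ of the even polynomials of degree at most $2N$.

A set is called \emph{$\delta$-separated} if its points have mutual distances at least $\delta$. The exponential map $\exp_x:T_xS_L\cong\R^3\to S_L$ is $1$-Lipschitz on the whole tangent space, because its differential at $v$ has the singular values $1$ and $|\sin(|v|/L)|/(|v|/L)$. Hence preimages of points under $\exp_x$ are at least as far apart as the points themselves.

\subsection{Exact Recovery from Wigner D-moments}
Let $\mu^*=\sum_{j=1}^Mc_j\delta_{x_j}$ with $c_j\in\C\setminus\{0\}$ and support $\mathcal C=\{x_1,\dots,x_M\}\subset SO(3)$. We consider the problem
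\begin{equation}\label{TV}
\min_\mu\|\mu\|_{TV}\quad\text{subject to}\quad\int D^l_{k,m}\,\dx\mu=\int D^l_{k,m}\,\dx\mu^*,\quad |k|,|m|\leq l\leq N,
\end{equation}
over all complex Borel measures on $SO(3)$.

\begin{theorem}\label{main}
Let $N\geq1$. If $\mathcal C$ is $\frac{11.5}{N+1}$-separated, then $\mu^*$ is the unique solution of \eqref{TV}.
\end{theorem}

\begin{theorem}\label{lower}
Let $\nu<\nu_0:=2\pi\sqrt{5/3}$. For every sufficiently large $N$ there is a real measure $\mu^*$ with $\frac{\nu}{N+1}$-separated support that is not a solution of \eqref{TV}. The number of its atoms does not depend on $N$.
\end{theorem}

Theorem \ref{main} rests on the existence of the following dual certificate.

\begin{theorem}\label{cert}
Let $L\geq8$ be an integer, let $\{x_1,\dots,x_M\}\subset S_L$ be $11.5$-separated, and let $u_j\in\C$, $|u_j|=1$. Then there is a polynomial $q$ of degree at most $L-1$ with $q(x_j)=u_j$ for all $j$ and
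\[
|q(x)|\leq1-10^{-3}\min\{t^2,6\},\qquad t=\min_jd_L(x,x_j),\quad x\in S_L.
\]
\end{theorem}

\begin{proof}[Proof of Theorem \ref{main}]
We claim that for all unimodular $u_j$ there is $q\in\Pi_N$ with $q(x_j)=u_j$ and $|q|<1$ outside $\mathcal C$. If $N\leq2$, then $11.5/(N+1)>\pi$, so $M=1$, and we take $q=u_1(1+\cos d(\cdot,x_1))/2\in\Pi_1$. If $N\geq3$, put $L=2N+2$. By \eqref{cover} and $\pi L>11.5$, the set $\varpi^{-1}(\mathcal C)$ is $11.5$-separated. Apply Theorem \ref{cert} with the value $u_j$ at both preimages of $x_j$. The even part of the resulting polynomial has degree at most $2N$ and gives the required $q$.

The rest is the usual duality argument \cite{dCG}, \cite{CFG}. Let $\mu$ be feasible with $\|\mu\|_{TV}\leq\|\mu^*\|_{TV}$, and choose $u_j=\bar c_j/|c_j|$. Then
\[
\|\mu^*\|_{TV}=\int q\,\dx\mu\leq\int|q|\,\dx|\mu|\leq\|\mu\|_{TV}.
\]
Equality holds throughout, so $\mu$ is concentrated on $\mathcal C$. The unimodular vectors span $\C^M$, so $\Pi_N$ interpolates arbitrary data on $\mathcal C$. Thus $\mu=\mu^*$.
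\end{proof}

The polynomial of Theorem \ref{cert} will be a combination of zonal kernels centred at points $y_j$ with $d_L(x_j,y_j)\leq b$. We fix
\[
\Delta=11.5,\qquad b=0.3,\qquad R=\Delta-b=11.2,\qquad h=\Delta/2-b=5.45 .
\]
Then the centres are $2h$-separated, and $d_L(x_j,y_i)\geq R$ for $i\neq j$. Throughout Sections \ref{sec:ker} and \ref{sec:cert}, $L\geq8$ is an integer.

\section{Localized Kernels}\label{sec:ker}
For integers $k\geq0$ consider the entire functions
\begin{equation}\label{F}
F_k(w)=\sum_{n\geq0}\frac{w^n}{2^nn!\,(2n+2k+1)!!},\qquad F_k(-z^2)=\sqrt{\frac\pi2}\,\frac{J_{k+1/2}(z)}{z^{k+1/2}} .
\end{equation}
Let $z_k$ be the first positive zero of $J_{k+1/2}$. These zeros increase with $k$, and $z_4=8.182561$, $z_5=9.355812$. We define
\[
K(r)=\frac{F_3(a^2-r^2)}{m},\qquad a^2=R^2-z_4^2=58.48569,\qquad m=F_3(a^2)=0.1342845 .
\]
Computed values are displayed up to one unit in the last digit. They come from evaluating \eqref{F} or elementary functions at finitely many points, and no other numerical input is used.

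The choice of $a$ gives $K'(R)=0$. With $\eta=-K(R)=0.0015258$ we split $K=\Phi+E$ into the \emph{main lobe} and the \emph{tail},
\[
\Phi(r)=\begin{cases}K(r)+\eta,&|r|\leq R,\\0,&|r|>R,\end{cases}\qquad
E(r)=\begin{cases}-\eta,&|r|\leq R,\\K(r),&|r|>R.\end{cases}
\]
Both parts have Lipschitz derivatives. We put $\psi(r)=-K'(r)/r$ and record the values
\begin{equation}\label{values}
\begin{aligned}
K(0.3)&=0.996546,& K(2.8)&=0.735995,& K(4.7)&=0.409331,\\
K'(0.3)&=-0.022995,& K'(2.8)&=-0.163957,& \psi(0)&=0.076885,\\
\Phi(6.2)&=0.198407,&\Phi(7.83)&=0.062013,&\Phi(8.7)&=0.026080.
\end{aligned}
\end{equation}
The next two statements are proved in Appendix \ref{app}.

\begin{proposition}\label{lobe}
\begin{enumerate}
\item[(a)] $\Phi(r)=\sum_{n\geq2}\varphi_n(R^2-r^2)_+^n$ with all $\varphi_n>0$, where $\varphi_2=2.8487\cdot10^{-6}$ and $\varphi_3=7.8002\cdot10^{-8}$. In particular $\Phi$ decreases on $[0,R]$. Moreover $K>0$ on $[0,10]$, and $\Phi(R-t)/t^2$ increases on $(0,2.5]$.
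\item[(b)] On $[0,R)$ the function $\psi$ is positive and decreasing, and $-K''(r)\leq\psi(r)(1-2r^2/R^2)$. On $[0,2.8]$ the function $-K''$ is positive and decreasing.
\item[(c)] There is $r_0\in(2.8,4.7)$ such that $K$ is concave on $[0,r_0]$ and convex on $[r_0,R]$.
\end{enumerate}
\end{proposition}

The tail is majorized by sums of the parabolas $P_i(r)=(1-(r/h-i)^2)_+$.

\begin{theorem}\label{tail}
For $k=0,1,2$ there are functions $Q_k=\sum_{i\geq2}A_{k,i}P_i$ with $A_{k,i}\geq0$ such that
\[
r|E(r)|\leq Q_0(r)\quad(r\geq10),\qquad r|E^{(k)}(r)|\leq Q_k(r)\quad(k=1,2,\ r>0,\ r\neq R).
\]
The numbers $U_k=\frac8hA_{k,2}$ and $V_k=\sum_{i\geq3}\frac{4i}hA_{k,i}$ obey
\[
\begin{array}{c|ccc}
k&0&1&2\\\hline
U_k\leq&0.0253&0.0203&0.0467\\
V_k\leq&0.0175&0.0189&0.0213
\end{array}
\]
Furthermore $K,K'=O(r^{-4})$, and $|K''(r)|\leq17.11\,r^{-4}$ for $r\geq3h$.
\end{theorem}

The function $K$ is even, integrable and entire of exponential type $1$. By the Paley--Wiener theorem its Fourier transform, which is continuous, vanishes outside $(-1,1)$. Hence its $2\pi L$-periodization is a polynomial of degree at most $L-1$ in $\cos(r/L)$. Since $\cos(d_L(x,y)/L)=\langle x,y\rangle/L^2$, the kernel
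\[
\sigma_L(x,y)=\sum_{n\in\Z}K(d_L(x,y)+2\pi Ln)
\]
is a polynomial of degree at most $L-1$ in $x$. As $\pi L>R$, we have
\[
\sigma_L(x,y)=\Phi(d_L(x,y))+E_L(d_L(x,y)),\qquad E_L(r)=\sum_{n\in\Z}E(r+2\pi Ln).
\]
The following packing inequality will be used to sum both parts over separated sets.

\begin{lemma}\label{caps}
Let $Y\subset\R^3\setminus\{0\}$ be $2\delta$-separated, let $s\geq\delta$, and put
\[
f_s(r)=\frac{(\delta^2-(r-s)^2)_+}{4rs},\qquad\lambda=\frac{1+\sqrt{1-\delta^2/s^2}}2 .
\]
Then for every unit vector $e$ and $n\geq1$, with $c_y=\langle y,e\rangle/|y|$,
\[
\sum_{y\in Y}f_s(|y|)\leq1,\qquad\sum_{y\in Y}f_s(|y|)\,(c_y)_+^n\leq\frac1{2(n+1)\lambda^n}.
\]
\end{lemma}
\begin{proof}
The sets $\{\xi\in\mathbb S^2:|s\xi-y|<\delta\}$ are disjoint caps. If such a cap is not empty, its angular radius $\theta$ satisfies
\[
\cos\theta=\frac{|y|^2+s^2-\delta^2}{2|y|s}\geq\sqrt{1-\delta^2/s^2}.
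\]
Its normalized area is $(1-\cos\theta)/2=f_s(|y|)$, which proves the first inequality. Its barycentre is $\frac{1+\cos\theta}2\frac y{|y|}$. By Jensen's inequality, the mean of $\langle\xi,e\rangle_+^n$ over the cap is therefore at least $\lambda^n(c_y)_+^n$. The mean of this function over $\mathbb S^2$ is $\frac1{2(n+1)}$.
\end{proof}

\begin{lemma}\label{sums}
Let $\{y_j\}\subset S_L$ be $2h$-separated and put $E_j=E_L(d_L(\cdot,y_j))$. For every $x\in S_L$, with $r_{j,n}=|d_L(x,y_j)+2\pi Ln|$,
\begin{equation}\label{S0}
\sum_{j,n:\ r_{j,n}\geq10}|E(r_{j,n})|\leq0.043 .
\end{equation}
Along every unit speed geodesic $\gamma$,
\begin{equation}\label{S12}
\sum_j|(E_j\circ\gamma)'|\leq0.0207,\qquad\sum_j|(E_j\circ\gamma)''|\leq0.033\quad\text{almost everywhere}.
\end{equation}
\end{lemma}
\begin{proof}
Write $y_j=\exp_x(d_je_j)$ with $d_j=d_L(x,y_j)$ and $|e_j|=1$. The vectors $(d_j+2\pi Ln)e_j$ are mapped to $y_j$ by $\exp_x$. They therefore form a $2h$-separated set in $\R^3$, and their norms are the $r_{j,n}$.

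We apply Lemma \ref{caps} with $\delta=h$ and $s=ih$, for $e$ and for $-e$. Note that $P_i(r)/r=\frac{4i}hf_{ih}(r)$, and that $\lambda\geq0.933$ for $i=2$ and $\lambda\geq0.971$ for $i\geq3$. By Theorem \ref{tail}, the sum \eqref{S0} is at most $U_0+V_0\leq0.043$. Moreover, with $c_j=\langle e_j,e\rangle$,
\begin{align}
\sum_j|E_L'(d_j)|&\leq U_1+V_1\leq0.0392,\label{a1}\\
\sum_j|E_L'(d_j)|\,|c_j|&\leq0.536\,U_1+0.515\,V_1\leq0.0207,\label{a2}\\
\sum_j|E_L''(d_j)|\,c_j^2&\leq0.383\,U_2+0.354\,V_2\leq0.0255.\label{a3}
\end{align}
Let $\gamma$ pass through $x$ with velocity $e$. Then $(E_j\circ\gamma)'=-E_L'(d_j)c_j$, so \eqref{a2} is the first bound in \eqref{S12}. Except where $d_j\in\{0,R,\pi L\}$, which happens at isolated points of $\gamma$, we have
\begin{equation}\label{hess}
(E_j\circ\gamma)''=E_L''(d_j)\,c_j^2+E_L'(d_j)\,\frac{\cot(d_j/L)}L\,(1-c_j^2).
\end{equation}
Here $|\cot(d/L)|/L\leq1/\min\{d,\pi L-d\}$. By \eqref{a1}, the indices with $h\leq d_j\leq\pi L-h$ contribute at most $0.0392/h<0.0072$ through the second term of \eqref{hess}.

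At most one index has $d_j<h$, and at most one has $d_j>\pi L-h$. Since $E_L'(0)=E_L'(\pi L)=0$, their second terms together are at most
\[
\sup_{[0,h]}|E_L''|+\sup_{[\pi L-h,\pi L]}|E_L''|\leq2\sum_{n\geq1}\ \sup_{r\geq n\pi L-h}|K''(r)|\leq2\sum_{n\geq1}\frac{17.11}{(19.6\,n)^4}<0.0003 .
\]
Adding \eqref{a3} gives $0.0255+0.0072+0.0003=0.033$.
\end{proof}

It remains to sum the main lobes. Lemma \ref{neigh} will be used within distance $5$ of the support, and Lemma \ref{holes} further away.

\begin{lemma}\label{neigh}
Let $\{y_i\}\subset S_L$ be $2h$-separated, let $d_L(x_0,y_i)\geq R$ for all $i$, and let $0<t=d_L(x,x_0)\leq5$. Then
\[
\sum_i\Phi(d_L(x,y_i))\leq B(t):=2.18\,\Phi(R-t)+0.0017\,t^2 .
\]
\end{lemma}
\begin{proof}
Lift $x_0$ and the $y_i$ to their shortest preimages under $\exp_x$, and move the origin to the lift of $x_0$. We obtain a unit vector $e$ and a $2h$-separated set $\{w_i\}\subset\R^3$ with $|w_i|\geq R$ and $d_L(x,y_i)=|w_i-te|$. Put
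\[
p_i=(R^2-|w_i-te|^2)_+,\qquad p=R^2-(R-t)^2=t(2R-t).
\]
Consider an index with $p_i>0$, and let $r=|w_i|$ and $c=\langle w_i,e\rangle/r$. Then $c>0$ and $u:=1-(r-R)/t\in(0,1]$. Since $t/(2R-t)<1/3$,
\[
p_i=2trc-(r^2+t^2-R^2)\leq c\,(R+t-r)(R-t+r)\leq c\,p\,u\Big(1+\frac{1-u}3\Big).
\]
Now $u^2(1+\frac{1-u}3)^2\leq u^2(2-u)\leq u\leq1$, so $p_i^n\leq p^nc^nu$ for $n\geq2$. With $\delta=h$ in Lemma \ref{caps}, and because $t\leq3h-R=5.15$,
\[
f_{2h}(r)=\frac{(3h-r)(r-h)}{8hr}\geq f_{2h}(R)\,\frac{3h-r}{3h-R}\geq0.06064\,u .
\]
That lemma, with $\lambda\geq0.933$, yields $\sum_ip_i^n\leq C_np^n$ with $C_2=3.16$, $C_3=2.54$ and $C_n=2.18$ for $n\geq4$, where we use $c^n\leq c^4$. By Proposition \ref{lobe}(a),
\[
\sum_i\Phi(d_L(x,y_i))\leq2.18\,\Phi(R-t)+0.98\,\varphi_2p^2+0.36\,\varphi_3p^3 .
\]
The last two terms add up to at most $2.82\cdot10^{-8}p^2(100+p)$. From $(t-3)^2\geq0$ we get $p\leq9+16.4\,t$. The inequality of arithmetic and geometric means then gives
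\[
\frac{p^2(100+p)}{t^2}\leq16.4\,(22.4-t)^2(6.65+t)\leq16.4\cdot4\Big(\frac{29.05}3\Big)^3<60000 .
\]
Since $2.82\cdot10^{-8}\cdot60000<0.0017$, the claim follows.
\end{proof}

\begin{lemma}\label{holes}
Let $\{x_i\}\subset S_L$ be $\Delta$-separated and $d_L(x_i,y_i)\leq b$. If $r_i:=d_L(x,x_i)\geq5$ for all $i$, then $\sum_i\Phi(d_L(x,y_i))\leq0.9$.
\end{lemma}
\begin{proof}
The shortest preimages $X_i$ of the $x_i$ under $\exp_x$ are $\Delta$-separated, and $|X_i|=r_i$. Lemma \ref{caps} with $s=\delta=\Delta/2$ gives
\[
\sum_i(1-r_i/\Delta)_+\leq2.
\]
Any $k$ of the $X_i$ satisfy $\binom k2\Delta^2\leq\sum_{i<j}|X_i-X_j|^2\leq k\sum_ir_i^2$. This gives Blichfeldt's inequality
\[
\sum_i(1-2r_i^2/\Delta^2)_+\leq1.
\]
As $\Phi(d_L(x,y_i))\leq\Phi(r_i-b)$, it suffices to show
\[
\Phi(r-b)\leq0.47\,(1-2r^2/\Delta^2)_++0.215\,(1-r/\Delta)_+,\qquad5\leq r\leq\Delta .
\]
The left side is convex by Proposition \ref{lobe}(c). The right side is concave on $[5,\Delta/\sqrt2]$ and on $[\Delta/\sqrt2,\Delta]$. So only the three endpoints have to be checked. By \eqref{values}, the left side is at most $0.4109$, $0.0621$ and $0$ there, while the right side is at least $0.4138$, $0.0629$ and $0$.
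\end{proof}

\section{Construction of the Dual Certificate}\label{sec:cert}
Let $x_j$ and $u_j$ be as in Theorem \ref{cert}. We look for $q$ in the form
\begin{equation}\label{q}
q(x)=\sum_{j=1}^M\alpha_j\sigma_L(x,y_j),\qquad y_j=\exp_{x_j}(v_j),\qquad|\alpha_j-u_j|\leq0.05,\quad|v_j|\leq b .
\end{equation}
This is a polynomial of degree at most $L-1$. Within distance $2.5$ of $x_j$ we write $q=\alpha_jK(d_L(\cdot,y_j))+H_j$, where
\begin{equation}\label{H}
H_j=\alpha_j\eta+\sum_i\alpha_iE_i+\sum_{i\neq j}\alpha_i\Phi(d_L(\cdot,y_i)).
\end{equation}
Since $d_L(x_j,y_i)\geq R$ for $i\neq j$, the last sum and its gradient vanish at $x_j$. The constant $\alpha_j\eta$ cancels the term $n=0$ of $\alpha_jE_j$, and at $x_j$ all remaining terms of the $E_i$ have arguments of modulus at least $R$. Lemma \ref{sums} thus gives, for all unit tangent vectors $e$,
\begin{equation}\label{Hbound}
|H_j(x_j)|\leq1.05\cdot0.043=0.04515,\qquad|\partial_eH_j(x_j)|\leq1.05\cdot0.0207<0.02174 .
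\end{equation}

\subsection{Solution of the Interpolation Problem}

\begin{lemma}\label{interp}
The parameters in \eqref{q} can be chosen such that $q(x_j)=u_j$ and $\re(\bar u_j\nabla q(x_j))=0$ for all $j$.
\end{lemma}
\begin{proof}
The gradient of $K(d_L(\cdot,y_j))$ at $x_j$ is $\psi(|v_j|)v_j$. The conditions therefore say that $(\alpha_j,v_j)_j$ is a fixed point of the map given by
\[
\alpha_j'=\frac{u_j-H_j(x_j)}{K(|v_j|)},\qquad v_j'=-\frac{\re(\bar u_j\nabla H_j(x_j))}{\re(\bar u_j\alpha_j)\,\psi(|v_j|)} .
\]
This map is continuous on the compact convex parameter set in \eqref{q}. On $[0,b]$ we have $0.99654\leq K\leq1$ and $\psi\geq0.0766$. By \eqref{Hbound},
\[
|\alpha_j'-u_j|\leq\frac{0.00346+0.04515}{0.99654}<0.05,\qquad|v_j'|\leq\frac{0.02174}{0.95\cdot0.0766}<0.3 .
\]
Brouwer's theorem provides a fixed point.
\end{proof}

\subsection{Bound for the Interpolant}
From now on $q$ is the polynomial of Lemma \ref{interp}. Theorem \ref{cert} follows from the next two lemmas.

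\begin{lemma}\label{near}
If $t=d_L(x,x_j)\leq2.5$, then $|q(x)|\leq1-0.0016\,t^2$.
\end{lemma}
\begin{proof}
Multiplying $q$ by $\bar u_j$, we may assume $u_j=1$. Let $\gamma$ be the unit speed geodesic with $\gamma(0)=x_j$ and $\gamma(t)=x$. Put
\[
k(s)=K(d_L(\gamma(s),y_j)),\qquad D=k(0)+tk'(0)-k(t).
\]
Let $0\leq s\leq t$ and $r=d_L(\gamma(s),y_j)\leq b+s\leq2.8$. As in \eqref{hess}, $-k''(s)$ is a convex combination of $-K''(r)$ and $\psi(r)\frac rL\cot\frac rL$. Since $L\geq8$,
\[
1\geq\tfrac rL\cot\tfrac rL\geq1-\frac{r^2}{2L^2}\geq1-\frac{2r^2}{R^2}.
\]
Proposition \ref{lobe}(b) therefore gives $-K''(b+s)\leq-k''(s)\leq\psi(0)<0.077$. We integrate twice and use that $-K''$ decreases. With \eqref{values} this yields
\[
0.0385\geq\frac D{t^2}\geq\int_0^1(1-\theta)\big(-K''(b+2.5\,\theta)\big)\dx\theta=\frac{K(b)+2.5K'(b)-K(2.8)}{6.25}\geq0.03248 .
\]

By Lemma \ref{interp}, $(q\circ\gamma)'(0)=i\tau$ with $\tau\in\R$, and by \eqref{Hbound}
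\[
|\tau|\leq|\im\alpha_j|\,\psi(0)\,b+0.02174\leq0.023 .
\]
Hence $q(x)=1+i\tau t-\alpha_jD+Z$, where $Z$ is the remainder of the first order Taylor expansion of $H_j\circ\gamma$ at $0$. We apply Lemma \ref{sums} to the first sum in \eqref{H} and Lemma \ref{neigh} to the second. By Proposition \ref{lobe}(a), $2.18\,\Phi(R-t)\leq2.18\,\Phi(8.7)\,t^2/6.25\leq0.0091\,t^2$. Thus
\[
|Z|\leq1.05\big(0.0165\,t^2+B(t)\big)\leq1.05\,(0.0165+0.0091+0.0017)\,t^2\leq0.0287\,t^2 .
\]
Write $1+i\tau t-\alpha_jD=X+iY$. The bounds on $D$, $\tau$ and $\alpha_j$ give
\[
0.747\leq X\leq1-0.03085\,t^2,\qquad|Y|\leq0.028\,t.
\]
Consequently $|X+iY|\leq X+Y^2/(2X)\leq1-0.0303\,t^2$. Adding $|Z|$ finishes the proof.
\end{proof}

\begin{lemma}\label{far}
If $t=\min_jd_L(x,x_j)\geq2.5$, then $|q(x)|\leq0.993$.
\end{lemma}
\begin{proof}
We have $0\leq K\leq\Phi$ on $[0,10]$, and $|K|\leq\Phi+|E|$ everywhere. If $t\geq5$, then \eqref{S0} and Lemma \ref{holes} give $|q(x)|\leq1.05\,(0.9+0.043)<0.993$.

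Let $2.5\leq t=d_L(x,x_j)\leq5$. Then $t-b\leq d_L(x,y_j)<10$, so \eqref{S0} and Lemma \ref{neigh} give
\[
|q(x)|\leq1.05\,\big(K(t-b)+B(t)+0.043\big).
\]
Let $T$ be the tangent to $K$ at $2.8$. By \eqref{values}, $T(4.7)>0.424>K(4.7)$, so Proposition \ref{lobe}(c) shows $K\leq T$ on $[0,4.7]$. By the same proposition, $T(t-b)+B(t)$ is convex on $[2.5,5]$. Its values at the endpoints are at most
\[
0.8344+0.0675<0.902\qquad\text{and}\qquad0.4245+0.4751<0.902 .
\]
Hence $|q(x)|\leq1.05\cdot0.945<0.993$.
\end{proof}

\section{Lower Bound for the Super-Resolution Factor}\label{sec:low}

\begin{proof}[Proof of Theorem \ref{lower}]
Choose $\nu'$ with $\max\{\nu,2\}<\nu'<\nu_0$, and consider the lattice
\[
\Gamma=\Big\{\tfrac{\nu'}2\big(\sqrt3k_1,\sqrt3k_2,k_3\big):k\in\Z^3\Big\}.
\]
Split it into $\Gamma_+$ and $\Gamma_-$ according to whether $k_1+k_2+k_3$ is even or odd. The sublattice $\Gamma_+$ is $\nu'$-separated, since $3k_1^2+3k_2^2+k_3^2\geq4$ at its nonzero points. By Poisson summation, the Fourier transform of $\sum_{\Gamma_+}\delta_\xi-\sum_{\Gamma_-}\delta_\xi$ is supported on the points $\frac{2\pi}{\nu'}(n_1/\sqrt3,n_2/\sqrt3,n_3)$ with all $n_i$ odd. They have norm at least $\nu_0/\nu'>1$.

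Take a Schwartz function $\Theta\geq0$ with $\Theta(0)=1$ and spectrum in the open ball of radius $\nu_0/\nu'-1$, and put $w(\xi)=(|\xi|^2-1)\Theta(\xi)$. If $f$ is bounded with spectrum in the closed unit ball, then $wf$ is a Schwartz function with spectrum in the open ball of radius $\nu_0/\nu'$. Therefore
\begin{equation}\label{null}
\sum_{\Gamma_+}wf=\sum_{\Gamma_-}wf .
\end{equation}
We have $w(0)=-1$ and $w\geq0$ on $\Gamma\setminus\{0\}$, so the case $f=1$ gives $\sum_{\Gamma_+}|w|=\sum_{\Gamma_-}|w|+2$. Choose a finite set $\Lambda\subset\Gamma_+$ with $0\in\Lambda$ and $\sum_{\Gamma_+\setminus\Lambda}|w|<1$. Then
\begin{equation}\label{excess}
\sum_\Lambda|w|>\sum_{\Gamma\setminus\Lambda}|w| .
\end{equation}
Put $u_0=-1$ and $u_\xi=1$ for $\xi\in\Lambda\setminus\{0\}$, and define
\[
\mu_N^*=\sum_{\xi\in\Lambda}u_\xi\,\delta_{x_{N,\xi}},\qquad x_{N,\xi}=\e^{[\xi]/(N+1)} .
\]
Since $(N+1)\,d(x_{N,\xi},x_{N,\xi'})\to|\xi-\xi'|$, the support is $\frac\nu{N+1}$-separated for large $N$.

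Suppose that $\mu_N^*$ solves \eqref{TV} for infinitely many $N$. By the Hahn--Banach theorem, the minimal value in \eqref{TV} is the norm of the functional $\mu_N^*$ on $(\Pi_N,\|\cdot\|_\infty)$. For these $N$ there are thus $q_N\in\Pi_N$ with $\|q_N\|_\infty\leq1$ and $q_N(x_{N,\xi})=u_\xi$ for $\xi\in\Lambda$.

For $\xi\in\R^3$, let $X(\xi)$ be the operator on $\Pi_N$ given by $X(\xi)q(x)=\frac{\dx}{\dx t}q(x\e^{t[\xi]})|_{t=0}$, and extend $X$ linearly to $\C^3$. For real $\xi$ the operator $\e^{X(\xi)}$ is a translation, hence an isometry, and $\|X(\xi)\|\leq N|\xi|$ by Bernstein's inequality. The Lie product formula gives $\|\e^{X(\zeta)}\|\leq\e^{N|\im\zeta|}$ for $\zeta\in\C^3$. The entire functions
\[
f_N(\zeta)=\big(\e^{X(\zeta)/(N+1)}q_N\big)(I)
\]
therefore satisfy $|f_N(\zeta)|\leq\e^{|\im\zeta|}$, and $f_N(\xi)=u_\xi$ on $\Lambda$. By Montel's theorem a subsequence converges to an entire function $f$ with the same properties. By the Paley--Wiener--Schwartz theorem, $f$ has its spectrum in the closed unit ball. Since $wf=|w|$ on $\Lambda$ and $|f|\leq1$ on $\R^3$, the identity \eqref{null} contradicts \eqref{excess}.
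\end{proof}

\section{Conclusion and Outlook}\label{sec:con}
The infimum of the factors $\nu$ for which the separation $\nu/(N+1)$ guarantees exact recovery on $SO(3)$ lies in the interval $[2\pi\sqrt{5/3},\,11.5]$. This is true whether one asks for all degrees or only for all large degrees, and for real as well as for complex coefficients. We have not determined its value.

The certificate of Theorem \ref{cert} falls off quadratically away from the support, with constants independent of the degree. Bounds of this type are the starting point of the analysis of noisy data in \cite{CFG2}, which we have not pursued here.

\appendix
\section{Estimates for the Kaiser--Bessel Profile}\label{app}
The series \eqref{F} gives $F_k'=\frac12F_{k+1}$ and $F_{k-1}(w)=(2k+1)F_k(w)+wF_{k+1}(w)$. In particular
\begin{equation}\label{der}
mK'(r)=-rF_4(a^2-r^2),\qquad mK''(r)=r^2F_5(a^2-r^2)-F_4(a^2-r^2).
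\end{equation}

\subsection{Proof of Proposition \ref{lobe}}
(a) Expand $F_3$ about $a^2-R^2=-z_4^2$. The linear term vanishes, and $\varphi_n=F_{3+n}(-z_4^2)/(2^nn!\,m)$ is positive for $n\geq2$ because $z_4<z_{3+n}$. The recurrence gives $\varphi_2=\eta/(8z_4^2)$ and $\varphi_3=11\varphi_2/(6z_4^2)$. Also $K(10)\geq\varphi_2\cdot25.44^2-\eta>0$. Finally,
\[
\Phi(R-t)/t^2=\sum_{n\geq2}\varphi_nt^{n-2}(2R-t)^n.
\]
The terms with $n\geq4$ increase for $t\leq R/2$. The sum of the first two has the derivative $(2R-t)\big(\varphi_3(2R-t)(2R-4t)-2\varphi_2\big)$, which is positive for $t\leq2.5$.

(b), (c) By \eqref{der} and the product formula for $J_{9/2}$ \cite[\S15.41]{Watson}, we have $\psi(r)=\psi(0)\prod_n(1-r^2/\zeta_n^2)$ with $R=\zeta_1<\zeta_2<\cdots$. Hence
\[
-K''(r)=(r\psi(r))'=\psi(r)\Big(1-2r^2\sum_n\frac1{\zeta_n^2-r^2}\Big).
\]
Both factors decrease on $[0,R)$. The first is positive, and the second is at most $1-2r^2/R^2$. All claims now follow from $K''(2.8)=-0.026<0<0.023=K''(4.7)$.\qed

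\subsection{Proof of Theorem \ref{tail}}
We first bound $K$ and its derivatives by envelopes. For $z>\beta>1/2$ one has $J_\beta(z)^2\leq\frac2\pi(z^2-\beta^2)^{-1/2}$, see \cite[\S13.74]{Watson}. For $r\geq R$ put $z=\sqrt{r^2-a^2}$ and
\[
W_k(r)=m^{-1}z^{-k-1/2}\big(z^2-(k+\tfrac12)^2\big)^{-1/4},\qquad k=3,4,5 .
\]
Then $|F_k(-z^2)|/m\leq W_k(r)$. By \eqref{der}, $r|K^{(k)}(r)|\leq g_k(r)$ for $r\geq R$, where
\[
g_0=rW_3,\qquad g_1=r^2W_4,\qquad g_2=r^3W_5+rW_4 .
\]
Since $a^2+5.5^2<R^2$, the binomial series shows that $G_k(r):=r^3g_k(r)$ is a power series in $1/r$ with nonnegative coefficients. So $G_k$ decreases and $g_k$ is convex on $[R,\infty)$. We set
\[
A_{0,2}=0.0172,\quad A_{1,2}=0.0138,\quad A_{2,2}=0.0318,\qquad A_{k,i}=g_k(ih)\quad(i\geq3).
\]
This gives the stated bounds for $U_k$. The following are upper bounds for $G_k(ih)$:
\[
\begin{array}{c|cccc}
i&3&4&5&6\\\hline
G_0&12.39&9.76&8.82&8.36\\
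G_1&14.17&10.48&9.22&8.62\\
G_2&17.11&11.74&9.98&9.15
\end{array}
\]
The bounds for $V_k=4h^{-4}\sum_{i\geq3}G_k(ih)/i^2$ follow from $G_k(ih)\leq G_k(6h)$ for $i\geq6$ and $\sum_{i\geq6}i^{-2}<0.1814$. The table also proves the last sentence of the theorem.

On each interval $[ih,(i+1)h]$, $i\geq1$, the function $Q_k$ is concave, and $Q_k(ih)=A_{k,i}$ for $i\geq2$. The convexity of $g_k$ thus gives $g_k\leq Q_k$ on $[3h,\infty)$.

Close to $R$ the envelopes are too large, and we need three further bounds. The function $y(z)=F_k(-z^2)$ solves $y''+\frac{2k+2}zy'+y=0$, so $y^2+y'^2$ decreases. Moreover $y'=-zF_{k+1}(-z^2)$ is negative on $[z_k,z_{k+1})$ and vanishes at $z_{k+1}$. Hence $|y(z)|\leq|y(z_{k+1})|$ for $z\geq z_k$. With $k=3$, and with $k=4$ and $|F_4(-z_5^2)|/m=9.391\cdot10^{-5}$, we obtain for $r\geq R$
\[
r|K(r)|\leq\ell_0(r):=\eta r,\qquad r|K'(r)|\leq\ell_1(r):=9.4\cdot10^{-5}r^2 .
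\]
For $R\leq r\leq11.6$ we have $z_4\leq z<z_5$, so $F_4\leq0<F_5,F_6$ at the argument $-z^2$. Thus $K''>0$ there. The recurrence $F_4=11F_5-z^2F_6$ gives $11F_5\leq z^2F_6$ and $-F_4\leq z^2F_6$. Therefore
\[
m(rK'')'=4r^2F_5-r^4F_6-F_4\leq\big(\tfrac4{11}r^4+r^2-r^4\big)F_6<0 .
\]
It follows that $r|K''(r)|\leq RK''(R)=8\varphi_2R^3\leq\ell_2(r):=0.03202$ on $[R,11.6]$.

We use $\ell_k$ on $[R,s_k]$ and $g_k$ on $[s_k,3h]$, with $s_k$ as in the table below. These functions are convex, $Q_k$ is concave on $[R,3h]$, and $Q_k(3h)=g_k(3h)$. So it suffices to compare the values at $R$ and at $s_k$:
\[
\begin{array}{cc|cc|ccc}
k&s_k&\ell_k(R)&Q_k(R)&\ell_k(s_k)&g_k(s_k)&Q_k(s_k)\\\hline
0&11.40&0.01709&0.01745&0.01739&0.01742&0.01755\\
1&12.33&0.01179&0.01411&0.01429&0.01422&0.01433\\
2&11.60&0.03202&0.03212&0.03202&0.03182&0.03222
\end{array}
\]
This proves the majorizations for $r\geq R$. For $r<R$ we have $E'=E''=0$ and $|E|=\eta$. The remaining inequality $\eta r\leq Q_0(r)$ on $[10,R]$ follows from concavity on $[10,2h]$ and on $[2h,R]$, together with $Q_0(10)>0.0167>10\eta$ and $Q_0(2h)=0.0172>2h\eta$.\qed

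\end{document}
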